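# A SHORT PROOF OF THE REGRET BOUND FOR DEEP HIERARCHICAL RL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a hierarchical decision problem, the same low-level task recurs under many high-level states. The paper *Provable Benefits of Deep Hierarchical RL* gives an optimistic algorithm that exploits this repetition, with a regret bound that is a sum over the levels. We give a short proof of that bound for the same algorithm and the same bonus. The main step rewrites the Bellman inequality in multiplicative form, where it directly controls an exponential moment of the regret. This removes the martingale-difference decomposition and the martingale concentration inequality of the usual analysis. A single count then handles transitions and resets together. The only probabilistic inequalities used are the union bound, Markov's inequality and Hoeffding's inequality for independent coin flips. The proof also closes two gaps in the original argument.

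## 1 INTRODUCTION

Reinforcement learning (RL) becomes expensive when a task unfolds on several time scales, because the state must record the agent's position on each of them. With $L$ scales, a learner that ignores this structure faces $|\mathcal S_1|\cdots|\mathcal S_L|$ states. Hierarchical RL aims to learn the dynamics of each scale once and reuse them.

The paper *Provable Benefits of Deep Hierarchical RL*, cited below as [PB], quantifies the saving. Its main theorem bounds the regret of an optimistic algorithm by a sum of $L$ terms, each polynomial in the size of one level. The proof follows the standard route. It unrolls the value error into bonuses and martingale differences, applies the Azuma–Hoeffding inequality, and sums two kinds of bonuses in two long calculations. How much of this is needed?

We show that two observations replace most of it. First, let $V_h^k$ be the value that the algorithm predicts in episode $k$, and let $V_h^{\pi_k}$ be the value that its policy attains. The function

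$$f_h=1-\frac{V_h^k-V_h^{\pi_k}}{2H}$$

is at least $1/2$, so an additive error in $f_h$ is also a relative error. If $w_h$ is the confidence width at step $h$, the Bellman equations give

$$P_hf_{h+1}\le f_h+w_h\le f_h\,e^{2w_h}.$$

Chaining these inequalities bounds an exponential moment of the regret, and Markov's inequality turns that into a high-probability bound. Second, a transition at level $i$ and a reset of level $i$ both redraw coordinate $i$. The number of such redraws per episode is exactly the effective horizon $\tilde H_i$ that appears in the theorem, so one count covers both.

**Organization.** Section 2 reviews earlier proofs and credits the ideas we borrow. Sections 3 and 4 describe the model, the algorithm and the theorem. Section 5 outlines the argument, and Section 6 concludes. The complete proof is in Appendix A.

## 2 RELATED WORK

The analysis of optimistic model-based algorithms used in [PB] descends from Jaksch et al. (2010) and Azar et al. (2017). Expositions are given by Foster & Rakhlin (2023) and Chen et al. (2026). The simplest general treatment we know is that of Neu & Pike-Burke (2020). They bound the regret of clipped optimistic value iteration by twice the sum of its bonuses, plus a martingale term $4H\sqrt{2KH\log(1/\delta)}$. Their theorem requires bonuses that dominate the model error, which those of [PB] need not do (see Section 5).

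The closest structured setting is the factored MDP. Osband & Van Roy (2014) bound the error of a product of distributions by the sum of the errors of its factors, and we use this step. Their proof continues with an additive decomposition, Azuma–Hoeffding and a sequence of counting lemmas. Tian et al. (2020) sharpen the rates. These theorems concern other algorithms and do not give the level-dependent horizons $\tilde H_\ell$. Other models of hierarchy are analyzed by Wen et al. (2020) and Jonsson et al. (2026).

Several further ingredients of our proof are known.

- Lemma A.1 is the subset argument of Weissman et al. (2003), applied to samples drawn in advance as in Lattimore & Szepesvári (2020).
- We allow optimism to fail by a controlled amount, as do Lee & Oh (2025). Randomness that the agent cannot influence is known to need no bonus; see Maran et al. (2026).
- Lemma A.3 is the usual pigeonhole bound, with the shift used for delayed feedback (Joulani et al., 2013).
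- Building a multiplicative martingale from the ratio $Pf/f$ is a classical device for Markov processes (Donsker & Varadhan, 1975).
- Exponential supermartingales that compare expected and realized counts appear in Freedman (1973) and, as a separate concentration lemma for RL, in Dann et al. (2017).

The step we have not seen elsewhere is to apply the multiplicative device to the shifted value error $f_h$, so that the Bellman recursion supplies its own tail bound.

## 3 PRELIMINARIES

### 3.1 EPISODIC MARKOV DECISION PROCESS

An episode has $H$ steps. Playing action $a$ in state $s$ at step $h$ earns a known reward $r(s,a)\in[0,1]$. We write $P_hg(s,a)$ for the mean of a function $g$ at the next state. The values of a policy $\pi$ and the optimal values lie in $[0,H]$, vanish at step $H+1$, and satisfy

$$V_h^\pi(s)=(r+P_hV_{h+1}^\pi)(s,\pi(s,h)),\qquad V_h^*(s)=\max_a\,(r+P_hV_{h+1}^*)(s,a).\tag{1}$$

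### 3.2 DEEP HIERARCHICAL MDP

We recall the hierarchical MDP (hMDP) of [PB]. Level $\ell\in[L]$ has a finite state set $\mathcal S_\ell$, a finite action set $\mathcal A_\ell$, a horizon $H_\ell$ and a set of end states $\mathcal S'_\ell\subseteq\mathcal S_\ell$. A full state is $s=(s^1,\dots,s^L)$. Taking $\mathcal S'_0$ to be a single dummy state $s^0$, put

$$\mathcal E_\ell=\mathcal S_\ell\times\mathcal A_\ell\times\mathcal S'_{\ell-1},\qquad \tilde H_\ell=H_\ell H_{\ell+1}\cdots H_L,\qquad H=\tilde H_1.$$

Steps are identified with counters $h=(h_1,\dots,h_L)$, where $h_\ell\in[H_\ell]$ and $h_1$ advances fastest. The active level $\sigma(h)$ is the least $\ell$ with $h_\ell<H_\ell$. At the last step we set $\sigma(H)=L$.

It helps to regard each unknown distribution as an *urn*, sampled with replacement. Level $i$ has $|\mathcal E_i|+1$ urns, each holding a distribution on $\mathcal S_i$. There is a transition urn for every $e\in\mathcal E_i$, with law $p_e=P(\cdot\mid e)$, and one reset urn $o_i$, with law $p_{o_i}=P_0^i$.

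At a step with $\sigma(h)=\ell$, the agent chooses $a\in\mathcal A_\ell$. The model assumes that the lower levels are then in end states, so $e=(s^\ell,a,s^{\ell-1})\in\mathcal E_\ell$. Coordinates $1,\dots,\ell$ of the next state are drawn independently from the urns

$$(x_1,\dots,x_\ell)=(o_1,\dots,o_{\ell-1},e),\tag{2}$$

and the other coordinates stay fixed. We have $\sigma(h)\ge i$ exactly when $h_j=H_j$ for all $j<i$. Therefore

$$\text{each episode makes exactly }\tilde H_i\text{ draws from the urns of level }i.\tag{3}$$

### 3.3 LEARNING OBJECTIVE

The agent knows everything except the laws $p_x$. In episode $k$ it starts from a state $s_{k,1}$, which may be random and may depend on the past, and follows a policy $\pi_k$. Its regret is

$$R(K)=\sum_{k=1}^K\Delta_k,\qquad \Delta_k=V_1^*(s_{k,1})-V_1^{\pi_k}(s_{k,1})\in[0,H].$$

## 4 ALGORITHM

This section restates Algorithm 1 of [PB] and gives the guarantee that we prove.

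### 4.1 THE MODEL-BASED HIERARCHICAL ALGORITHM

Let $n_k(x)$ be the number of draws from urn $x$ before episode $k$. Let $\hat p_x^k$ be their empirical distribution, chosen arbitrarily if $n_k(x)=0$. Replacing every $p_x$ by $\hat p_x^k$ turns $P_h$ into an estimate $\hat P_h^k$. Define

$$\beta_k(i,\ell,n)=\min\left\{1,\sqrt{\frac{8\big(|\mathcal S_i|+\log(4L^2|\mathcal S_i||\mathcal E_\ell|k^2/\delta)\big)}{n}}\right\},$$

with value $1$ at $n=0$. For $\ell$ and $e$ as in (2), the bonus of [PB, eq. (6)] is

$$b_h^k(s,a)=H\beta_k\big(\ell,\ell,n_k(e)\big)+H\sum_{i<\ell}\beta_k\big(i,\ell,(k-1)\tilde H_i\big).\tag{4}$$

**Algorithm 1** ([PB]). In each episode $k=1,2,\dots$:

1. Starting from $V^k_{H+1}=0$, compute for $h=H,\dots,1$
$$Q_h^k=r+b_h^k+\hat P_h^kV_{h+1}^k,\qquad V_h^k(s)=\min\{H,\max_aQ_h^k(s,a)\}.\tag{5}$$
2. Play the policy $\pi_k(s,h)\in\arg\max_aQ_h^k(s,a)$.
3. Record each draw with the urn that produced it.

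Step 3 follows the prose of [PB, Section 4.1], since lines 9–10 of the pseudocode there have index slips. A tuple $s$ that violates the end-state assumption at step $h$ never occurs at that step, and $V_h^k(s)$ may be given any value in $[0,H]$.

### 4.2 REGRET BOUND FOR ALGORITHM 1

**Theorem 4.1.** *Let $K\ge1$ and $\delta\in(0,1)$. Put $E=\max_\ell|\mathcal E_\ell|$ and $\iota=\log(4L^2E^2K^2/\delta)$. On every hMDP, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$R(K)\le 53\,H\sum_{\ell=1}^L\sqrt{K\tilde H_\ell\,|\mathcal E_\ell|\,(|\mathcal S_\ell|+\iota)}.$$

Since $|\mathcal S_\ell|+\iota\le(|\mathcal S_\ell|+\log\delta^{-1})(1+2\log(2LEK))$, this implies

$$R(K)=\sum_{\ell=1}^L\tilde O\Big(H\tilde H_\ell|\mathcal E_\ell|+H\sqrt{K\tilde H_\ell|\mathcal E_\ell|(|\mathcal S_\ell|+\log\delta^{-1})}\Big),$$

which is Theorem 4.1 of [PB]. The first summand is absent from our bound only because the trivial estimate $R(K)\le HK$ makes it redundant.

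## 5 PROOF SKETCH

Charge each draw the confidence radius of its urn, and let $W_k$ be the total charge in episode $k$. With high probability, all estimates lie within their radii after the first $H$ episodes (Lemma A.1). In any such episode, the multiplicative Bellman inequality shows that $\exp(\Delta_k/(2H)-5W_k/2)$ has conditional mean at most one (Lemma A.2). Markov's inequality, applied to the product of these variables, gives

$$R(K)\le H^2+5H\sum_kW_k+2H\log(2/\delta).$$

Finally, the $j$-th draw from an urn of level $i$ is charged on the basis of at least $j-\tilde H_i$ samples. This bounds $\sum_kW_k$ on every sample path (Lemma A.3).

The argument also deals with two gaps in the proof of [PB, Lemma A.1].

**The number of resets.** That proof credits the reset urn of level $i<L$ with $\tilde H_i$ samples per episode, but the urn receives only $\tilde H_{i+1}$. For example, take $L=2$, $H_2=3$, and $P_0^1$ uniform on two states. After one episode there are three samples, so the $\ell_1$ error is at least $1/3$. The bound claimed in [PB, eq. (9)] tends to zero as $H_1$ grows. The bonus (4) can therefore be smaller than the model error. We keep the bonus as it is. The possible shortfall has a bound that does not depend on the state or action, and that bound is already part of $W_k$.

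**Random sample sizes.** That proof also applies a fixed-sample inequality at the random count $n_k(e)$. For $k>H$ this count is at most $k^2$, and the radius is large enough for a union bound over its values. The first $H$ episodes cost at most $H^2$.

## 6 CONCLUSION

The regret bound of [PB] follows from one union bound, one multiplicative Bellman inequality and one count. We note two directions in which the argument extends.

**Smaller reset bonuses.** The bonus enters the proof only through inequality (6) below. That inequality remains true if the second sum in (4) is deleted, so Theorem 4.1 also holds with no reset bonus.

**Other optimistic algorithms.** The multiplicative step does not use the hierarchy. Consider the recursion (5) in any episodic MDP, on the event that $|(\hat P_h^k-P_h)V_{h+1}^k|\le b_h^k$ throughout. Running the proof of Lemma A.2 with $w_h=b_h^k/H$ and $\varepsilon_h=0$ gives $\mathbf E_ke^{\Delta_k/(2H)-2W_k}\le1$. Hence, outside a set of probability $\delta$, the regret is at most four times the sum of the bonuses encountered, plus $2H\log(1/\delta)$. Compared with Neu & Pike-Burke (2020), this doubles the leading constant and removes the term that grows with $\sqrt K$.

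## REFERENCES

[PB] *Provable Benefits of Deep Hierarchical RL.* Manuscript.

M. G. Azar, I. Osband, R. Munos. Minimax regret bounds for reinforcement learning. *ICML*, 2017.

Y. Chen, Y. Chi, J. Fan, G. Li, Y. Wei, Y. Yan. Statistical foundations of reinforcement learning: a non-asymptotic perspective. arXiv:2610.41903, 2026.

C. Dann, T. Lattimore, E. Brunskill. Unifying PAC and regret: uniform PAC bounds for episodic reinforcement learning. *NeurIPS*, 2017.

M. D. Donsker, S. R. S. Varadhan. Asymptotic evaluation of certain Markov process expectations for large time, I. *Comm. Pure Appl. Math.*, 1975.

D. J. Foster, A. Rakhlin. Foundations of reinforcement learning and interactive decision making. arXiv:2312.16730, 2023.

D. Freedman. Another note on the Borel–Cantelli lemma and the strong law, with the Poisson approximation as a by-product. *Ann. Probab.*, 1973.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

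T. Jaksch, R. Ortner, P. Auer. Near-optimal regret bounds for reinforcement learning. *JMLR*, 2010.

A. Jonsson, E. Kaufmann, G. Tedeschi, L. Steccanella. Sample efficient hierarchical reinforcement learning via best policy identification. arXiv:2607.29294, 2026.

P. Joulani, A. György, C. Szepesvári. Online learning under delayed feedback. *ICML*, 2013.

T. Lattimore, C. Szepesvári. *Bandit Algorithms.* Cambridge University Press, 2020.

H. Lee, M. Oh. Minimax optimal reinforcement learning with quasi-optimism. *ICLR*, 2025.

D. Maran, D. Salaorni, M. Restelli. Learning in Markov decision processes with exogenous dynamics. arXiv:2603.02862, 2026.

G. Neu, C. Pike-Burke. A unifying view of optimism in episodic reinforcement learning. arXiv:2007.01891, 2020.

I. Osband, B. Van Roy. Near-optimal reinforcement learning in factored MDPs. arXiv:1403.3741, 2014.

Y. Tian, J. Qian, S. Sra. Towards minimax optimal reinforcement learning in factored Markov decision processes. arXiv:2006.13405, 2020.

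T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú, M. Weinberger. Inequalities for the $L_1$ deviation of the empirical distribution. HP Labs technical report, 2003.

Z. Wen, D. Precup, M. Ibrahimi, A. Barreto, B. Van Roy, S. Singh. On efficiency in hierarchical reinforcement learning. *NeurIPS*, 2020.

## A PROOF OF THEOREM 4.1

### A.1 NOTATIONS FOR THE PROOF

Write $\mathbf E_k$ for expectation given the first $k-1$ episodes and the state $s_{k,1}$. Write $\mathrm{TV}(p,q)=\max_B(p(B)-q(B))$ for total variation distance. Statements about step $h$ refer to states that can occur at that step.

In episode $k$, with $\ell=\sigma(h)$ and the urns $x_i$ of (2), define the *width* of a step and the part of it due to resets:

$$w_h(s,a)=\sum_{i\le\ell}\beta_k\big(i,\ell,n_k(x_i)\big),\qquad \varepsilon_h=\sum_{i<\ell}\beta_k\big(i,\ell,n_k(o_i)\big).$$

The number $\varepsilon_h$ does not depend on $(s,a)$. Let $W_k$ be the sum of the widths along the trajectory of episode $k$.

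Call episode $k$ *accurate* if, for every $\ell$ and every urn $x\in\{o_1,\dots,o_{\ell-1}\}\cup\mathcal E_\ell$,

$$\mathrm{TV}(\hat p_x^k,p_x)\le\beta_k\big(i,\ell,n_k(x)\big),\quad\text{where $i$ is the level of $x$.}$$

Accuracy is determined before the episode begins.

We use Hoeffding's (1963) inequality in the following form. The average of $n$ i.i.d. $\{0,1\}$-valued variables exceeds its mean by more than $t>0$ with probability at most $e^{-2nt^2}$.

### A.2 PROOF OF THEOREM 4.1

We begin by showing that only the first few episodes are likely to be inaccurate.

**Lemma A.1.** *With probability at least $1-\delta/2$, every episode $k>H$ is accurate.*

*Proof.* Generate an i.i.d. sequence for each urn in advance, and reveal its next entry at each draw. For $k>H$, every count $n_k(x)$ is at most $k^2$ by (3).

Fix $k$, $\ell$, an urn $x$ of level $i$, and an integer $n\le k^2$. Put $\beta=\beta_k(i,\ell,n)$. A total variation distance never exceeds $1$, so we may assume $\beta<1$. Apply Hoeffding's inequality to each subset of $\mathcal S_i$. The empirical law of the first $n$ entries is then farther than $\beta$ from $p_x$ with probability at most

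$$2^{|\mathcal S_i|}e^{-2n\beta^2}\le\Big(\frac{\delta}{4L^2|\mathcal E_\ell|k^2}\Big)^{16}\le\frac{\delta}{4L^2|\mathcal E_\ell|k^4}.$$

Sum over $n\in[k^2]$, the at most $L|\mathcal E_\ell|$ urns $x$, the $L$ values of $\ell$, and $k$. The total is at most $\sum_k\delta/(4k^2)\le\delta/2$. $\square$

The next lemma is the main step.

**Lemma A.2.** *If episode $k$ is accurate, then*

$$\mathbf E_k\exp\Big(\frac{\Delta_k-5HW_k}{2H}\Big)\le1.$$

*Proof.* By (3), $n_k(o_i)\le(k-1)\tilde H_i$. Since $\beta_k$ is nonincreasing in $n$, the bonus (4) satisfies

$$H(w_h-\varepsilon_h)\le b_h^k\le Hw_h.\tag{6}$$

Replace the laws of the urns $x_1,\dots,x_\ell$ by their estimates one at a time. Because $0\le V_{h+1}^k\le H$, the $i$-th replacement changes the mean of $V_{h+1}^k$ by at most $H\,\mathrm{TV}(\hat p_{x_i}^k,p_{x_i})$. Accuracy therefore gives $|(\hat P_h^k-P_h)V_{h+1}^k|\le Hw_h$. With (5) and (6), this yields

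$$-H\varepsilon_h\ \le\ Q_h^k-r-P_hV_{h+1}^k\ \le\ 2Hw_h.\tag{7}$$

The left half of (7) gives, by backward induction from $h=H+1$,

$$V_h^k\ge V_h^*-H\sum_{t\ge h}\varepsilon_t.\tag{8}$$

Indeed, (8) is clear where $V_h^k(s)=H$. Elsewhere $V_h^k(s)\ge\max_a(r+P_hV_{h+1}^k)(s,a)-H\varepsilon_h$, and the induction hypothesis and (1) apply.

Now set $f_h=1-(V_h^k-V_h^{\pi_k})/(2H)$, so that $f_h\ge1/2$ and $f_{H+1}=1$. For $a=\pi_k(s,h)$ we have $V_h^k(s)\le Q_h^k(s,a)$. The right half of (7) and (1) thus give

$$(V_h^k-V_h^{\pi_k})(s)\le P_h(V_{h+1}^k-V_{h+1}^{\pi_k})(s,a)+2Hw_h(s,a).$$

Rewriting this in terms of $f$ and using $1\le 2f_h$, we obtain

$$P_hf_{h+1}(s,a)\le f_h(s)+w_h(s,a)\le f_h(s)\big(1+2w_h(s,a)\big)\le f_h(s)\,e^{2w_h(s,a)}.$$

So, along the trajectory $(s_h,a_h)$ of the episode, the $\mathbf E_k$-mean of $f_h(s_h)\exp(-2\sum_{t<h}w_t(s_t,a_t))$ is nonincreasing in $h$. Compare $h=H+1$ with $h=1$, and use (8). With $\varepsilon=\sum_h\varepsilon_h$, this gives

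$$\mathbf E_ke^{-2W_k}\le f_1(s_{k,1})\le1-\frac{\Delta_k}{2H}+\frac\varepsilon2\le\exp\Big(-\frac{\Delta_k}{2H}+\frac\varepsilon2\Big).$$

Both $\Delta_k$ and $\varepsilon$ are constants under $\mathbf E_k$, and $\varepsilon\le W_k$. The claim follows. $\square$

It remains to add up the widths. Put $D_i=\tilde H_i|\mathcal E_i|(|\mathcal S_i|+\iota)$.

**Lemma A.3.** *On every sample path, $\sum_{k\le K}W_k\le\sum_{i=1}^L\big(2D_i+8\sqrt{KD_i}\big)$.*

*Proof.* Fix a level $i$ and put $c=8(|\mathcal S_i|+\iota)$. Since $|\mathcal S_i|\le E$, a draw from an urn $x$ of this level in episode $k\le K$ contributes at most $\min\{1,\sqrt{c/n_k(x)}\}$ to $W_k$. If it is the $j$-th draw from $x$ overall, then $n_k(x)\ge j-\tilde H_i$ by (3). An urn drawn $N_x$ times in total therefore contributes at most

$$\tilde H_i+\sum_{m=1}^{N_x}\sqrt{c/m}\le\tilde H_i+2\sqrt{cN_x}.$$

Level $i$ has at most $2|\mathcal E_i|$ urns, and $\sum_xN_x=K\tilde H_i$ by (3). By Cauchy–Schwarz, its total contribution is at most

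$$2|\mathcal E_i|\tilde H_i+2\sqrt{2c|\mathcal E_i|K\tilde H_i}\le2D_i+8\sqrt{KD_i}.\qquad\square$$

*Proof of Theorem 4.1.* Let $Z$ be the product of $\exp((\Delta_k-5HW_k)/(2H))$ over the accurate episodes $k\le K$. Lemma A.2 and successive conditioning give $\mathbf EZ\le1$. By Markov's inequality, $Z\le2/\delta$ with probability at least $1-\delta/2$.

On the event of Lemma A.1, at most $H$ episodes are inaccurate, and each has regret at most $H$. Hence, with probability at least $1-\delta$,

$$R(K)\le H^2+2H\log\frac2\delta+5H\sum_{k\le K}W_k\le H\sum_{i=1}^L\big(13D_i+40\sqrt{KD_i}\big).$$

The last step uses Lemma A.3, $H\le D_1$ and $\log(2/\delta)\le D_1$.

If $D_i\le K$ for every $i$, the right side is at most $53H\sum_i\sqrt{KD_i}$. If $D_i>K$ for some $i$, then $R(K)\le HK\le H\sqrt{KD_i}$. The theorem holds in both cases. $\square$
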